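# A Short Proof, with a Correction, of the Chen–Liu Flocking Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen and Liu studied $n$ locally interacting agents placed independently and uniformly in $[0,1]^d$, $d\ge2$. They assumed that the interaction radius exceeds the connectivity radius by a constant factor and that the weights satisfy a large deviations bound. Their main theorem gives, in two cases, a bound on the initial velocities that ensures flocking with high probability. Under the same assumptions, this paper proves a velocity bound that is linear rather than quadratic in the weights. The proof uses only Chernoff bounds, the pigeonhole principle and the Cauchy–Schwarz inequality. The result contains their second case as printed, and their first case after one term is added to a minimum. A correction is unavoidable: the printed first case fails in dimension 3 for velocities depending on the positions, and in dimension 24 for deterministic velocities.

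**Keywords** Flocking, multi-agent systems, Poincaré inequality, random geometric graph.

## 1 Introduction

A group of moving agents is said to flock when their velocities come to agree. The Vicsek model [1] produces this behavior by local averaging, and it was analyzed under connectivity assumptions in [2]. Cucker and Smale [3] obtained conditions on the initial state alone, for a model in which every pair of agents interacts.

When interactions have finite range, the motion can destroy the neighbor graph. Martin et al. [4] treated general non-increasing weights through the perturbation of relative positions that this graph can tolerate. Building on their work with Guo [5], Chen and Liu [6, Theorem 3.1] gave explicit flocking conditions for random initial positions, down to the connectivity radius. The hard part of their proof is a spectral gap estimate. It combines Cheeger's inequality, Poissonization, lattice isoperimetry, the connectivity threshold, and a percolation-type estimate adapted from [5].

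The purpose of this paper is to replace these tools by an elementary argument. We cut the cube into small cells. A union bound shows that every window of cells of a fixed size contains few underpopulated cells, so most coordinate layers of the window contain none. These layers form a connected set, which every agent reaches by walking greedily to the left or to the right. Comparison with a grid then gives the spectral gap. No result on random geometric graphs is assumed.

Case (i) of the theorem in [6] cannot be proved as printed. One of its terms carries a factor $n^2$ that the argument in [6] does not produce, and we give counterexamples. Our theorem implies case (ii) as printed and the bound that the argument of [6] does yield in case (i). For a family of examples in dimension 3, the corrected term is optimal up to a constant.

Several ingredients are borrowed. The degree estimate and the final induction follow [6]. The path method is that of Diaconis and Stroock [7]. Spectral and mixing estimates for radii large enough to make all cells well populated appear in [8–10]. Dense and sparse cells, and empty half-balls at extreme points, are standard near the connectivity threshold [11, 12]. Fault-free rows and columns are a familiar routing device, and coarse-graining proofs of Poincaré inequalities are known for point clouds [13]. Kiwi, Martinez and Mitsche [14] found the order of the relaxation time of the unweighted giant component throughout the supercritical regime, by a much longer isoperimetric argument. Our contribution is the short derivation of an inequality with two edge lengths (Lemmas 4.2–4.4), together with the correction.

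Section 2 describes the model, Section 3 states the results, and Section 4 proves the sufficient conditions. Section 5 concludes. The counterexamples, on which the main proof does not depend, are verified in the Appendix.

## 2 Problem Statement

### 2.1 The Flocking Model

Agent $i\in\{1,\dots,n\}$ has position $X_i(t)$ and velocity $V_i(t)$ in $\mathbb R^d$, where $d\ge2$. These vectors are the rows of $n\times d$ matrices that evolve by
$$X(t+1)=X(t)+V(t),\qquad V(t+1)=P(t)V(t).\tag{1}$$
The entries of $P(t)$ are $p_{ij}(t)=f_n(\|X_i(t)-X_j(t)\|)$ for $j\ne i$, and $p_{ii}(t)=1-\sum_{j\ne i}p_{ij}(t)$. The function $f_n$ is non-increasing, positive on $[0,r_n)$ and zero on $[r_n,\infty)$. The system *flocks* if $\max_{i,j}\|V_i(t)-V_j(t)\|\to0$ as $t\to\infty$.

### 2.2 The Connectivity Radius and the Rate Function

Let $\pi_d$ be the volume of the unit ball, and put
$$\alpha_c=\frac{2^{d-1}}{d\pi_d},\qquad R_c=\Big(\frac{\alpha_c\log n}{n}\Big)^{1/d}.$$
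This is the connectivity radius of $n$ uniform points in the cube, although we use only its formula.

For $\delta>0$ let $f_{n,\delta}(x)=f_n(\max\{x-\delta r_n,0\})$. Let $\xi=f_{n,\delta}(\|Z-x_0\|)$, where $Z$ is uniform in $[0,1]^d$ and $x_0$ is the center of the cube. Define
$$I(x)=\sup_{\theta>0}\big\{\theta x-(n-1)\log E e^{\theta\xi}\big\}.\tag{2}$$
As in [6], set $\overline k_{n,\delta}=(n-1)f_n(0)$ if $\xi$ is almost surely constant. Otherwise $\overline k_{n,\delta}$ is the solution of $I(x)=\log n$ with $x>(n-1)E\xi$.

### 2.3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute value of an entry. "With high probability" (w.h.p.) means with probability tending to 1 as $n\to\infty$. Let $\overline V$ be the matrix whose rows all equal $\frac1n\sum_iV_i(0)$, and let
$$\mathcal L(V(0))=\|V(0)-\overline V\|_{\max}\left(1+\log\frac{\|V(0)-\overline V\|_F}{\|V(0)-\overline V\|_{\max}}\right),$$
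with $\mathcal L(V(0))=0$ if $V(0)=\overline V$.

## 3 Main Results

The assumptions are those of [6, Theorem 3.1].

**A1)** The positions $X_i(0)$ are independent and uniform in $[0,1]^d$.

**A2)** $nr_n^d/\log n\to\alpha\in(\alpha_c,\infty]$.

**A3)** There are constants $\delta,\varepsilon>0$ such that $\overline k_{n,\delta}\le1-\varepsilon$ for large $n$.

Note that A3 forces $\varepsilon<1$. We speak of *case* (i) if $\alpha\varepsilon^d\le(d+3)^{d/2}$ and of *case* (ii) otherwise. Put
$$a_n=f_n\big((\delta+\varepsilon)r_n\big),\qquad b_n=f_n\big(R_c+(\delta+\varepsilon)r_n\big).\tag{3}$$

### 3.1 Sufficient Conditions for Flocking

**Theorem 3.1** *Assume A1–A3, and let*
$$\gamma_n=\begin{cases}nr_n^d\min\{r_n^2a_n,\ b_n\}&\text{in case (i)},\\ na_n\min\{r_n^{d+2},1\}&\text{in case (ii)}.\end{cases}$$
*There is $c=c(d,\varepsilon)>0$ such that, w.h.p., system (1) flocks for every $V(0)$ with $\mathcal L(V(0))\le c\delta r_n\gamma_n$.*

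The condition printed in [6] is $\mathcal L(V(0))\le c\delta r_n\Gamma_n$, where $c=c(d,\varepsilon,\alpha)$ and
$$\Gamma_n=\begin{cases}n^2\min\big\{r_n^{2d+2}a_n^2,\ b_n^2/(\log n)^{2d/(d-1)}\big\}&\text{in case (i)},\\ n^2a_n^2\min\{r_n^{2d+2},1\}&\text{in case (ii)}.\end{cases}$$

**Corollary 3.2** *Under A1–A3, Theorem 3.1 remains true with $\gamma_n$ replaced by $\Gamma_n$ in case (ii), and by $\min\{\Gamma_n,nr_n^db_n\}$ in case (i). If $b_n\ge r_n^2a_n$ for large $n$, then $\Gamma_n$ itself may be used in case (i) too.*

Both statements are proved in Subsection 4.2.

**Remark 3.3** In case (i), the appendix of [6] bounds the Cheeger constant below by a constant times
$$\min\big\{nr_n^{d+1}a_n,\ b_n/(\log n)^{(2d-1)/(d-1)}\big\}.$$
Squaring puts a factor $n^2$ on the first entry only, whereas Lemma 5.3 and Theorem 3.1 of [6] have it on both. By (8) below and $b_n\le a_n$, the correct square is $O(\gamma_n)$. Thus our theorem contains the bound that this argument yields.

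### 3.2 Necessity of the Correction

**Theorem 3.4** *Assume A1. Let $r_n=2R_c$, and let $\delta=\varepsilon$ be a sufficiently small constant. Let $f_n$ equal $a_n$ on $[0,2\varepsilon r_n]$ and $b_n$ on $(2\varepsilon r_n,r_n)$. In each of the following examples, A2 and A3 hold and case (i) applies.*

(a) *Let $d=3$, $a_n=n^{-1/2}$ and $0<b_n\le a_n$. W.h.p. there is a $V(0)$, depending on the positions, with $\mathcal L(V(0))=O(r_nb_n\log n)$ for which the system does not flock.*

(b) *Let $d=24$, $a_n=n^{-1/8}$ and $b_n=1/n$. There is a deterministic $V(0)$ with $\mathcal L(V(0))=o(r_n\Gamma_n)$ for which, w.h.p., the system does not flock.*

If $b_n\le r_n^2a_n$ in (a), then $\gamma_n=\Theta(b_n\log n)$, so Theorem 3.1 is sharp there up to a constant. The choice $b_n=n^{-11/6}$ gives $\Gamma_n=n^{-5/3+o(1)}$ and contradicts the printed condition. Velocities depending on the positions are used in the simulations and in Corollary 3.9 of [6]. Part (b) shows that excluding them would not rescue the printed theorem.

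## 4 Proofs of Main Results

From now on $n$ is large. We drop the index $n$ from $r,a,b,\gamma,\Gamma$ and write $X_i=X_i(0)$.

### 4.1 Key Lemmas

**Lemma 4.1** *Under A1 and A3, w.h.p. $\sum_{j\ne i}f_{n,\delta}(\|X_i-X_j\|)\le1-\varepsilon/2$ for all $i$.*

*Proof* If $\xi$ is constant, each sum is at most $(n-1)f_n(0)=\overline k_{n,\delta}$. Otherwise, replace the Euclidean distance by the distance on the unit torus. This can only increase the terms, and given $X_i$ they become independent copies of $\xi$. By Chernoff's bound, the sum exceeds $x$ with probability at most $e^{-I(x)}$.

Let $\lambda=1+\varepsilon/2$. Since $\xi\ge0$, (2) gives $I(\lambda\overline k_{n,\delta})\ge\lambda I(\overline k_{n,\delta})=\lambda\log n$. As $\lambda\overline k_{n,\delta}\le1-\varepsilon/2$, the lemma fails with probability at most $n^{1-\lambda}$. ∎

For the rest of this subsection assume A1, fix $\sigma\in(0,1]$, and let $R=R(n)$ satisfy
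$$(1+\sigma)R_c\le R\le1.\tag{4}$$
The letter $C$ denotes constants depending only on $d$ and $\sigma$.

For an integer $\ell$, let $q$ be the number of vectors $w\in\{1,2,\dots\}^d$ with $\|w\|\le\ell$. Put
$$m=2q-1,\qquad N=\big\lceil(\ell+\sqrt d)/R\big\rceil,\qquad\mu=n/N^d.$$
Since $N\le(\ell+\sqrt d+1)/R$, condition (4) gives
$$m\mu\ge\frac{2^{d-1}m}{\pi_d(\ell+\sqrt d+1)^d}\,(1+\sigma)^d\,\frac{\log n}{d}.$$
The first fraction tends to 1 as $\ell\to\infty$, because $q\sim2^{-d}\pi_d\ell^d$. We can therefore fix $\ell=\ell(d,\sigma)$ so large that
$$m\mu\ge(1+\sigma)\frac{\log n}{d}\qquad\text{and}\qquad1+\sqrt d\le\sigma(\ell+\sqrt d).\tag{5}$$

Divide the cube into *cells* of side $1/N$, indexed by $\Lambda=\{1,\dots,N\}^d$. Write $i\in z$ if $X_i$ lies in cell $z$, and $y\sim z$ if $\|y-z\|=1$. Agents in cells $y$ and $z$ are within distance $(\|y-z\|+\sqrt d)/N$. This is at most $R$ if $\|y-z\|\le\ell$, and at most $\sigma R$ if $y\sim z$.

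Let $H(s)=1-s+s\log s$, and fix $\eta\in(0,1)$ with $H(\eta)\ge1/(1+\sigma)$. A cell is *sparse* if it holds fewer than $\eta\mu$ agents, and *dense* otherwise. The *window* of $z$ is
$$Q_z=\{y\in\Lambda:\|y-z\|_\infty\le K\},\qquad K=(dm+1)\ell.$$
Direction $k$ is *free* at $z$ if $K<z_k\le N-K$, that is, if the boundary does not cut the window in that direction. Let $\nu(z)$ be the number of free directions.

**Lemma 4.2** *W.h.p. every window $Q_z$ contains at most $m\nu(z)$ sparse cells, and every cell holds at most $C\mu$ agents.*

*Proof* We use the binomial Chernoff bounds [11, Lemma 1.1]. For a binomial variable $B$ with mean $\beta$, they bound $\Pr(B\le s\beta)$ for $0<s<1$, and $\Pr(B\ge s\beta)$ for $s>1$, by $e^{-\beta H(s)}$. By (5), $\mu\to\infty$, and so $N^d\le n$.

Apply the first bound to the union of $m\nu+1$ given cells. By (5), they are all sparse with probability at most
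$$e^{-(m\nu+1)\mu/(1+\sigma)}\le n^{-\nu/d}e^{-\mu/2}.$$
At most $CN^\nu\le Cn^{\nu/d}$ cells have $\nu(z)=\nu$, and each window has at most $C$ subsets. Summing over $\nu=0,\dots,d$, the first assertion fails with probability at most $Ce^{-\mu/2}\to0$.

For the second assertion, fix $s>1$ with $H(s)\ge2dm$. Some cell holds more than $s\mu$ agents with probability at most $ne^{-2dm\mu}\le1/n$. ∎

An *$s$-path* is a sequence of one or more distinct dense cells in which consecutive cells are within distance $s$. The next lemma is deterministic.

**Lemma 4.3** *Suppose that every $Q_z$ contains at most $m\nu(z)$ sparse cells. Then one can choose dense cells $z^\circ,z^*\in Q_z$ for each $z\in\Lambda$ such that:*

(a) *if $y\sim z$, a $1$-path in $Q_y\cup Q_z$ joins $y^*$ to $z^*$;*

(b) *$\|z^\circ-z\|\le\ell$, and an $\ell$-path in $Q_z$ joins $z^\circ$ to $z^*$.*

*Proof* If $N\le2K$, no direction is free, so all cells are dense and $z^\circ=z^*=z$ will do. Assume $N>2K$.

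A *layer* of $Q_z$ in direction $k$ is a nonempty set $\{x\in Q_z:x_k=j\}$. Call it *clean* if all its cells are dense. Each direction has more than $K>dm$ layers, of which at most $dm$ are not clean. Let $W_z$ be the union of the clean layers. Each layer is a box, layers in different directions meet, and $d\ge2$. Hence any two cells of $W_z$ are joined by a $1$-path in $W_z$. Choose any $z^*\in W_z$.

(a) Every side of the box $Q_y\cap Q_z$ has more than $dm$ cells. So this box is crossed by a clean layer of $Q_y$ in direction 1 and by a clean layer of $Q_z$ in direction 2. These layers meet, and thus $W_y\cap W_z\ne\emptyset$.

(b) Let $\nu=\nu(z)$. If $\nu=0$, then $W_z=Q_z$ and we take $z^\circ=z$. Otherwise suppose, say, that direction 1 is free. Starting from $z$, jump repeatedly to a dense cell within distance $\ell$ that has a strictly larger first coordinate. Stop after $dm+1$ jumps, or earlier if no jump is possible. Run a second walk from $z$ with "smaller" in place of "larger". Both walks stay in $Q_z$.

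Suppose the first walk stops early, at $y$. Then the half-ball
$$\{x\in\Lambda:\|x-y\|\le\ell,\ x_1>y_1\}$$
lies in $Q_z$ and consists of sparse cells. It contains at least $2^{\nu-1}q$ cells of the form $y+(w_1,\pm w_2,\dots,\pm w_d)$, with $w$ as in the definition of $q$. Indeed, both signs are available in each of the other free directions, and at least one sign is available in every remaining direction because $N>2\ell$.

If the second walk also stopped early, it would give another such half-ball, disjoint from the first. Then $Q_z$ would contain at least $2^\nu q\ge2\nu q>m\nu$ sparse cells, contrary to the hypothesis.

So one walk makes $dm+1$ jumps. It lands in $dm+1$ different parallel layers, one of which is clean, and therefore reaches $W_z$. Let $z^\circ$ be its first landing cell, continue inside $W_z$ to $z^*$, and erase any loops. ∎

For $u\in\mathbb R^n$ define
$$\mathcal E_s(u)=\sum_{i<j:\ \|X_i-X_j\|\le s}(u_i-u_j)^2.$$

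**Lemma 4.4** *Under A1 and (4), w.h.p. every $u\in\mathbb R^n$ with $\sum_iu_i=0$ satisfies*
$$nR^d\|u\|^2\le C\big(R^{-2}\mathcal E_{\sigma R}(u)+\mathcal E_R(u)\big).$$

*Proof* Work on the event of Lemma 4.2. For a dense cell $y$, let $U(y)$ be the average of $u_j$ over $j\in y$. For dense $x,y$ and any agent $i$, the Cauchy–Schwarz inequality gives
$$(u_i-U(y))^2\le\frac1{\eta\mu}\sum_{j\in y}(u_i-u_j)^2,\qquad(U(x)-U(y))^2\le\frac1{(\eta\mu)^2}\sum_{k\in x,\,j\in y}(u_k-u_j)^2.$$

Let $\mathcal E_s^z$ be the part of $\mathcal E_s(u)$ coming from pairs whose cells both lie within $\|\cdot\|_\infty$-distance $K+1$ of $z$. Then $\sum_z\mathcal E_s^z\le C\mathcal E_s(u)$. Put $g(z)=U(z^*)$. The paths of Lemma 4.3 have at most $C$ cells, so Cauchy–Schwarz along them gives
$$(g(y)-g(z))^2\le C\mu^{-2}\mathcal E_{\sigma R}^z\qquad\text{for }y\sim z,$$
$$\sum_{i\in z}(u_i-g(z))^2\le2\sum_{i\in z}(u_i-U(z^\circ))^2+C\mu\,(U(z^\circ)-U(z^*))^2\le C\mu^{-1}\mathcal E_R^z.$$

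Let $\overline g$ be the mean of $g$ over $\Lambda$. Join each ordered pair $x,y\in\Lambda$ by the lattice path that adjusts the coordinates in order. Each such path has at most $dN$ edges. Each edge lies on at most $N^{d+1}$ of them, since it determines $d-1$ of the $2d$ coordinates of $(x,y)$. Hence
$$\sum_z(g(z)-\overline g)^2=\frac1{2N^d}\sum_{x,y}(g(x)-g(y))^2\le dN^2\sum_{y\sim z}(g(y)-g(z))^2\le\frac{CN^2}{\mu^2}\mathcal E_{\sigma R}(u).$$
Since $u$ has mean zero,
$$\|u\|^2\le\sum_i(u_i-\overline g)^2\le2\sum_z\sum_{i\in z}(u_i-g(z))^2+C\mu\sum_z(g(z)-\overline g)^2\le\frac C\mu\big(\mathcal E_R(u)+N^2\mathcal E_{\sigma R}(u)\big).$$
Finally, $N\le C/R$ and $\mu\ge nR^d/C$. ∎

### 4.2 Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1* We may assume $V(0)\ne\overline V$, and hence $\gamma>0$. First we choose $R$ and $\sigma$ satisfying (4).

In case (i), $r\to0$ and $r\ge R_c$. Take $R=R_c+\varepsilon r$ and $\sigma=\varepsilon/2$. Then (4) holds, and $\sigma R\le\varepsilon r\le R$.

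In case (ii), take $R=\min\{\varepsilon r,1\}$ and $\sigma=2^{1/d}-1$. The unit ball contains a cube of side $2/\sqrt d$, so $2\alpha_c\le d^{d/2}<\alpha\varepsilon^d$. This gives (4).

Now fix initial positions for which the conclusions of Lemmas 4.1 and 4.4 hold. Call a time $t$ *good* if
$$\|X_i(t)-X_j(t)-(X_i-X_j)\|\le\delta r\qquad\text{for all }i,j.$$
Time 0 is good. At a good time, for $i\ne j$,
$$f_n(\|X_i-X_j\|+\delta r)\le p_{ij}(t)\le f_{n,\delta}(\|X_i-X_j\|).\tag{6}$$

Let $L=\mathrm{Id}-P(t)$, and let $u$ have mean zero. By the lower bound in (6),
$$u^{\rm T}Lu=\sum_{i<j}p_{ij}(t)(u_i-u_j)^2\ge\max\big\{a\,\mathcal E_{\varepsilon r}(u),\ b\,\mathcal E_{R_c+\varepsilon r}(u)\big\}.$$
So Lemma 4.4 bounds $nR^d\|u\|^2$ by $C(R^{-2}a^{-1}+b^{-1})\,u^{\rm T}Lu$ in case (i), and by $2CR^{-2}a^{-1}\,u^{\rm T}Lu$ in case (ii). In both cases $u^{\rm T}Lu\ge c_1\gamma\|u\|^2$ with $c_1=c_1(d,\varepsilon)>0$.

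By the upper bound in (6) and Lemma 4.1, $P(t)$ is stochastic and the eigenvalues of $L$ lie in $[0,2-\varepsilon]$. With $\kappa=\varepsilon c_1\gamma/2$, it follows that
$$\|P(t)u\|^2=\|u\|^2-2u^{\rm T}Lu+u^{\rm T}L^2u\le\|u\|^2-\varepsilon u^{\rm T}Lu\le(1-2\kappa)\|u\|^2.\tag{7}$$
In particular $\kappa\le1/2$.

Put $Y(t)=V(t)-\overline V$, $M=\|Y(0)\|_{\max}$ and $F=\|Y(0)\|_F$. Since $P(t)$ is symmetric with row sums 1, we have $Y(t+1)=P(t)Y(t)$, and the columns of $Y(t)$ have mean zero.

Suppose that times $0,\dots,t$ are good. Stochasticity and (7) give $\|Y(s)\|_{\max}\le\min\{M,Fe^{-\kappa s}\}$ for $s\le t$. Therefore
$$\sum_{s=0}^t\|Y(s)\|_{\max}\le M+\int_0^\infty\min\{M,Fe^{-\kappa s}\}\,ds=M+\frac{\mathcal L(V(0))}\kappa\le\frac{2\mathcal L(V(0))}\kappa.$$
By time $t+1$, each relative position has thus changed by at most $4\sqrt d\,\mathcal L(V(0))/\kappa$. With $c=\varepsilon c_1/(8\sqrt d)$ this is at most $\delta r$, so time $t+1$ is good. By induction all times are good, and $\|Y(t)\|_F\le Fe^{-\kappa t}\to0$. ∎

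*Proof of Corollary 3.2* Let $\rho=\min\{r,1\}$. The ball of radius $\varepsilon\rho/2$ about $x_0$ lies in the cube, and $\xi\ge a$ when $Z$ is in this ball. Since $(n-1)E\xi\le\overline k_{n,\delta}\le1$, there is $C'=C'(d,\varepsilon)\ge1$ with
$$n\rho^da\le C'.\tag{8}$$
Hence $\Gamma\le n^2a^2\rho^{2d+2}\le C'na\rho^{d+2}$ in both cases, where $\rho=r$ in case (i). In case (ii) this says $\Gamma\le C'\gamma$. In case (i) it gives $\min\{\Gamma,nr^db\}\le C'\gamma$, and also $\Gamma\le C'\gamma$ if $b\ge r^2a$. Now apply Theorem 3.1 and replace $c$ by $c/C'$. ∎

## 5 Concluding Remarks

The two entries of $\gamma_n$ in case (i) have different origins. The entry $nr_n^{d+2}a_n$ measures diffusion across the cube along short edges. The entry $nr_n^db_n$ measures how firmly long edges hold the agents that have few close neighbors. Theorem 3.4(a) shows that the second entry cannot be improved in general. We have not determined whether the first entry gives the true order of the velocity threshold.

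## Appendix: Proof of Theorem 3.4

Here $\alpha=2^d\alpha_c$, so A2 holds. Take $\varepsilon<1/10$ with $(10\varepsilon)^d\alpha<1/d$, and put $h=2\varepsilon r$. Then case (i) applies. Also $h<R_c+h<r$, so $a$ and $b$ agree with (3).

Since $\Pr(\xi>0)=O(\log n/n)$, the choice $\theta=1/a$ in (2) gives $I(x)\ge x/a-O(\log n)$. The function $I$ is finite and convex below $(n-1)a$, and it vanishes at $(n-1)E\xi$. So $\overline k_{n,\delta}$ exists and is $O(a\log n)=o(1)$, which proves A3.

By Lemma 4.2 with $R=r$ and $\sigma=1$, there is a constant $C_0$ such that, w.h.p., every axis-parallel cube of side $3r$ contains at most $C_0\log n$ initial positions. We treat both examples together, with $(d',n')=(1,n)$ in (a) and $(d',n')=(2,\lceil n^{1/8}\rceil)$ in (b).

*Step 1: an exposed agent.* Place $\lfloor1/(3h)\rfloor^{d-d'}$ non-overlapping closed axis-parallel cubes $B$ of side $3h$ in $[0,1]^{d-d'}$. Let $B'$ be the central subcube of $B$ of side $h$. Let $A_B$ be the event that $[0,5h]^{d'}\times B$ contains exactly one agent, and that this agent has index at most $n'$ and lies in $[0,h]^{d'}\times B'$.

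If $\beta\le(5h)^d$ is the volume of $[0,5h]^{d'}\times B$, then for $B\ne\widetilde B$,
$$\Pr(A_B)=n'h^d(1-\beta)^{n-1},$$
$$\Pr(A_B\cap A_{\widetilde B})=n'(n'-1)h^{2d}(1-2\beta)^{n-2}\le(1+o(1))\Pr(A_B)^2.$$
The expected number of these events that occur is at least $n'h^{d'}n^{-(10\varepsilon)^d\alpha-o(1)}$. It tends to infinity, because $n'h^{d'}\ge n^{1/d}$. By Chebyshev's inequality, w.h.p. some $A_B$ occurs. Call the corresponding agent $i$.

*Step 2: the velocities.* In (a), let $v=w=40C_0rb\log n$. Give agent $i$ the velocity $(-v,0,0)$ and leave the others at rest. Then $\mathcal L(V(0))\le2v$.

In (b), let $v=n^{-5/12}$. Give each agent $j\le n'$ the velocity
$$-v(\cos\phi_j,\sin\phi_j,0,\dots,0),\qquad\phi_j=\frac\pi6\Big(1+\frac j{n'}\Big),$$
and leave the others at rest. Then $\mathcal L(V(0))=O(v\log n)=o(r\Gamma)$, since $r\Gamma=n^{-3/8+o(1)}$. Put $w=v\big(1-\cos\frac\pi{6n'}\big)=\Theta(n^{-2/3})$, and note that $vrb=n^{-35/24+o(1)}$.

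In both examples $V_i(0)=-v\omega$, where $\omega$ is a unit vector whose first $d'$ coordinates are at least $1/2$ and whose other coordinates vanish. Moreover,
$$w\le r,\qquad w^2\ge40C_0\,vrb\log n.\tag{9}$$
The last $d-d'$ coordinates of every agent stay fixed. So each agent only ever interacts with $O(r^{-d'}\log n)=o(1/a)$ others, and every $P(t)$ is stochastic.

*Step 3: escape.* Define
$$s_j(t)=-\langle V_j(t),\omega\rangle,\qquad G_j(t)=\langle X_j(t)-X_i(t),\omega\rangle,\qquad D(t)=s_i(t)-\max_{j\ne i}s_j(t).$$
Then $|s_j(t)|\le v$ and $D(0)\ge w$. Let $\Delta(t)=\sum_{j\ne i}p_{ij}(t)$. One step lowers $s_i$ by at most $2v\Delta(t)$ and raises $\max_{j\ne i}s_j$ by at most the same amount. Thus
$$D(t+1)\ge D(t)-4v\Delta(t).$$

By Step 1, $G_j(0)\ge-\sqrt2h\ge-r$ for all $j$. Moreover, each $j\ne i$ either differs from $i$ by more than $h$ in one of the fixed coordinates, or has $G_j(0)>5h/2-\sqrt2h>h$.

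Suppose that $D\ge w/2$ at times $0,\dots,t$. Then every $G_j$ with $j\ne i$ grows by at least $w/2$ in each of these steps. Consequently, at each time $\tau\le t$:

- All other agents are farther than $h$ from $i$, so $p_{ij}(\tau)\le b$.
- Every neighbor $j$ of $i$ has $G_j(0)<r$, so its first $d'$ initial coordinates are below $2(r+\sqrt2h)<3r$. Its other coordinates are within $r$ of those of $i$. Hence $\Delta(\tau)\le C_0b\log n$.
- If $\tau\ge4r/w$, then $G_j(\tau)\ge r$ for all $j\ne i$, so $\Delta(\tau)=0$.

At most $5r/w$ steps therefore contribute, and (9) gives
$$D(t+1)\ge w-\frac{20C_0\,vrb\log n}{w}\ge\frac w2.$$
By induction, $D(t)\ge w/2$ for all $t$, so the system does not flock. ∎
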